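# Second-order design-based theory for cluster rerandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster rerandomization assigns whole clusters to treatment and keeps an assignment only if a quadratic measure of covariate imbalance is small. Lu, Liu, Liu and Ding showed that the Horvitz–Thompson and Hájek estimators then converge to a convolution of normal and truncated normal laws. With $M$ clusters and acceptance rate $\alpha$, existing Berry–Esseen bounds control the error of such approximations only to order $M^{-1/2}/\alpha$. We derive a one-term Edgeworth expansion whose remainder is $O(M^{-1}\alpha^{-2/K})$ with $K\ge5$ covariates. The covariates may be discrete, and $\alpha$ may vanish at any rate slower than $M^{-K/2}$. The expansion needs no smoothness assumption for smooth test functions. For distribution functions, it needs a Cramér condition only in the direction of the outcome. We show that the remainder is optimal in both $M$ and $\alpha$, and that five is the smallest dimension for which it holds. We obtain slower rates for $K\le4$. The correction cancels for symmetric intervals, so regression-based confidence intervals undercover by at most the order of the remainder.

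**Key words:** cluster randomization; constrained randomization; coverage error; Edgeworth expansion; lattice point problem

## 1. Introduction

Trials in public health and education often randomize clinics, villages or schools (Hayes and Moulton, 2017). Such trials may enroll many individuals but only a moderate number of clusters, so chance imbalance is a serious concern. Rerandomization addresses it by drawing assignments until one passes a balance check (Raab and Butcher, 2001; Morgan and Rubin, 2012).

Li et al. (2018) found the limit law of the difference in means under rerandomization of individuals. Lu et al. (2023, Theorems 1 and 2) obtained the corresponding laws for clusters, for two estimators and all positive definite quadratic criteria. Their theorems fix the threshold and give no error bound. The closest quantitative work is Wang and Li (2022), who allow a vanishing threshold and a growing number of covariates. In fixed dimension they use a bound of order $M^{-1/2}$ over convex sets, due to Bolthausen and Götze (1993). Conditioning on acceptance turns it into a bound of order $M^{-1/2}/\alpha$ for linear estimators. This says little when $M$ is moderate and $\alpha$ takes a customary value such as $0.001$.

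We identify the term of order $M^{-1/2}$ and bound the remainder. For $K\ge5$ the remainder is $O(M^{-1}\alpha^{-2/K})$, and a matching lower bound shows that neither exponent can be improved. The theory covers both estimators, all the quadratic criteria of Lu et al. (2023), and studentized regression-adjusted statistics. To our knowledge, it gives the first Edgeworth expansion under rerandomization.

Expansions for finite populations without a balance constraint are classical (Robinson, 1978; Bloznelis and Götze, 2002). Recent higher-order work addresses cluster-robust inference and regression adjustment (Gafarov and Ura, 2026; Kelley and Wager, 2026). The additional difficulty here is that covariates such as cluster size and region are discrete, so conditioning on an ellipsoid involves a lattice point problem. For a quadratic form in a sum of independent and identically distributed vectors, Esseen (1945) obtained the absolute error $O(M^{-K/(K+1)})$. Bentkus and Götze (1997) obtained $O(M^{-1})$ for $K\ge9$, and Götze and Zaitsev (2014) obtained it for $K\ge5$.

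Our proof borrows their methods: Esseen's Fourier argument, the symmetrization of Götze (1979), the reduction to theta series, and an averaging inequality of Götze and Margulis. We need in addition a relative error on a shrinking ellipsoid, jointly with a second, nonlinear statistic, under sampling without replacement. We obtain it by symmetrizing only on the scale of the threshold, and by an interpolation that adds the second statistic without a logarithmic loss.

We use the following notation. Let $|\cdot|$ be the Euclidean norm, $\mathrm i$ the imaginary unit, and $\operatorname{cov}_{\rm f}$ the finite-population covariance with divisor $M-1$. Positive constants $c,C$ may change from line to line and do not depend on $M$. Write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. All limits are taken along a sequence of populations with $M\to\infty$ and $K$ fixed. The appendix lists the regularity conditions and contains all proofs.

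## 2. Notation and review for cluster rerandomization

There are $N$ units in $M$ clusters of sizes $n_1,\ldots,n_M$. The indicators $Z_i$ mark a simple random sample of $M_1$ treated clusters. Put $M_0=M-M_1$ and $e_z=M_z/M$. The potential outcomes $Y_{ij}(z)$, $z=0,1$, are fixed numbers with means $\bar Y(z)$, and the estimand is $\tau=\bar Y(1)-\bar Y(0)$. Define
$$
\tilde\omega_i=\frac{n_iM}{N},\qquad \tilde Y_{i\cdot}(z)=\frac MN\sum_{j=1}^{n_i}Y_{ij}(z),\qquad \tilde\varepsilon_{i\cdot}(z)=\tilde Y_{i\cdot}(z)-\tilde\omega_i\bar Y(z).
$$
The Horvitz–Thompson estimator $\hat\tau_{\rm ht}$ is the difference between the arms in the mean of the observed $\tilde Y_{i\cdot}$. The Hájek estimator $\hat\tau_{\rm haj}$ is the difference in the mean of the observed $Y_{ij}$.

Let $c_i\in\mathbb R^K$ be centered cluster-level covariates, and let $x_{ij}\in\mathbb R^K$ be centered individual-level covariates with $\tilde x_{i\cdot}=(M/N)\sum_jx_{ij}$. Applying the two estimators to them gives $\hat\tau_{{\rm ht},c}$ and $\hat\tau_{{\rm haj},x}$. For a positive definite matrix $A$ and a threshold $a>0$, the two schemes accept an assignment on the events
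$$
\mathcal D_c=\{M\hat\tau_{{\rm ht},c}^\top A\hat\tau_{{\rm ht},c}\le a\},\qquad
\mathcal D_x=\{M\hat\tau_{{\rm haj},x}^\top A\hat\tau_{{\rm haj},x}\le a\}.
$$
The Mahalanobis and weighted Euclidean distances are particular choices of $A$. We treat both schemes together through the following notation.

| Estimator | $T$ | $\mathcal D$ | $y_i$ | $x_i$ |
|---|---|---|---|---|
| Horvitz–Thompson | $M^{1/2}(\hat\tau_{\rm ht}-\tau)$ | $\mathcal D_c$ | $e_0\tilde Y_{i\cdot}(1)+e_1\tilde Y_{i\cdot}(0)$ | $c_i$ |
| Hájek | $M^{1/2}(\hat\tau_{\rm haj}-\tau)$ | $\mathcal D_x$ | $e_0\tilde\varepsilon_{i\cdot}(1)+e_1\tilde\varepsilon_{i\cdot}(0)$ | $\tilde x_{i\cdot}$ |

Let $(G_L,G_S)\in\mathbb R\times\mathbb R^K$ be a centered normal vector whose covariance is $(e_1e_0)^{-1}$ times the finite-population covariance matrix of $(y_i,x_i)$. Define
$$
\alpha=\operatorname{pr}(G_S^\top AG_S\le a),\qquad F_0(t)=\operatorname{pr}(G_L\le t\mid G_S^\top AG_S\le a).
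$$
Projecting $G_L$ on $G_S$ expresses $F_0$ as a convolution of normal and truncated normal laws. Theorems 1 and 2 of Lu et al. (2023) state that $\operatorname{pr}(T\le t\mid\mathcal D)-F_0(t)\to0$ for fixed $a$.

## 3. Edgeworth expansions under cluster rerandomization

### 3.1. The correction term

The Hájek estimator and its balance criterion have random denominators, which matter at second order. Let $u_i\in\mathbb R^d$ be the centered version of $(y_i,x_i)$ in the Horvitz–Thompson case, and of $(y_i,x_i,\tilde\omega_i,\tilde\varepsilon_{i\cdot}(1),\tilde\varepsilon_{i\cdot}(0))$ in the Hájek case. Put
$$
U=M^{1/2}\hat\tau_{{\rm ht},u}=\frac1{e_1e_0M^{1/2}}\sum_{i=1}^M(Z_i-e_1)u_i,
$$
with components $(L,S)$ or $(L,S,W,E_1,E_0)$, respectively.

**Proposition 1.** *There is a statistic $Q$ with $\mathcal D=\{Q\le1\}$ such that, on $|U|\le3\log M$,*
$$
\begin{aligned}
T&=L+M^{-1/2}q_2(U)+O\{(1+|U|)^3/M\},\\
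Q&=S^\top AS/a-M^{-1/2}q_1(U)+O\{(1+|U|)^3/M\}.
\end{aligned}\tag{1}
$$
*In the Horvitz–Thompson case, $q_1=q_2=0$. In the Hájek case, $q_1(U)=2(e_0-e_1)W$ and $q_2(U)=W(e_1^2E_0-e_0^2E_1)$.*

Let $G\sim\mathcal N(0,V)$ with $V=(e_1e_0)^{-1}\operatorname{cov}_{\rm f}(u)$, which may be singular. Its first $K+1$ coordinates are $(G_L,G_S)$, with density $p$. Define
$$
\kappa(\zeta)=\frac{e_0-e_1}{6e_1^2e_0^2M}\sum_{i=1}^M(\zeta^\top u_i)^3,\qquad \mathcal A_{t,a}=\{G_L\le t,\ G_S^\top AG_S\le a\},
$$
and
$$
F_1(t)=\frac1\alpha\left[\int_{t'\le t,\ w^\top Aw\le a}\kappa(-\nabla)p(t',w)\,dt'dw-\frac{\partial}{\partial t}E\{q_2(G);\mathcal A_{t,a}\}+a\frac{\partial}{\partial a}E\{q_1(G);\mathcal A_{t,a}\}\right].
$$
Here $\kappa(-\nabla)$ acts in the first $K+1$ coordinates. The three terms come from the skewness of the population, the nonlinearity of the estimator, and the nonlinearity of the balance criterion.

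### 3.2. Asymptotic distributions to second order

The regularity conditions ask for bounded fourth moments and a nondegenerate covariance matrix of $(y_i,x_i)$. They allow any bounded sequence of thresholds with $aM\to\infty$. They imply $\alpha\asymp a^{K/2}$, and hence $aM\asymp M\alpha^{2/K}$. For an arbitrarily small fixed $\epsilon>0$, define
$$
\Delta=\begin{cases}(aM)^{-1},&K\ge5,\\ (aM)^{-1+\epsilon},&K=4,\\ (aM)^{-K/(K+1)},&K\le3.\end{cases}
$$

With binary outcomes and a fixed common cluster size, $T$ has atoms of order $M^{-1/2}$. No continuous function can then approximate its distribution function more closely. Condition 1 excludes this situation. It is a finite-population version of the partial Cramér condition of Bai and Rao (1991).

**Condition 1.** For every $b\in(0,1)$,
$$
\limsup_{M\to\infty}\ \sup\ \frac1M\Big|\sum_{i=1}^M\exp[\mathrm i\{sy_i+\xi^\top x_i+\xi_0q_1(u_i)\}]\Big|<1,
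$$
where the supremum is over $b\le|s|\le M/b$ and $|\xi|+|\xi_0|\le M/b$.

The condition involves no frequency with $s=0$, so it permits lattice covariates. Proposition 2 shows that it is mild for continuous outcomes.

**Proposition 2.** *Fix $e_1$, and let the clusters be the first $M$ terms of an independent and identically distributed sequence. Let $y_i^\circ=\sum_j\{e_0Y_{ij}(1)+e_1Y_{ij}(0)\}$, and let $x_i^\circ$ be $c_i$ or $\sum_jx_{ij}$ before centering. Suppose that $(y_i^\circ,x_i^\circ,n_i)$ is integrable. If, with positive probability, the law of $y_i^\circ$ given $(x_i^\circ,n_i)$ has a nonzero absolutely continuous component, then Condition 1 holds almost surely.*

Theorem 1 is our main result.

**Theorem 1.** *Under regularity conditions, the following statements hold.*

*(i) $\operatorname{pr}(\mathcal D)=\alpha\{1+O(\Delta)\}$.*

*(ii) Uniformly over twice continuously differentiable $\varphi$ with $|\varphi|,|\varphi'|,|\varphi''|\le1$,*
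$$
E\{\varphi(T)\mid\mathcal D\}=\int\varphi\,d(F_0+M^{-1/2}F_1)+O(\Delta).
$$

*(iii) $\sup_t|\operatorname{pr}(T\le t\mid\mathcal D)-F_0(t)|=O(M^{-1/2}+\Delta)$.*

*(iv) If Condition 1 also holds, then*
$$
\sup_t\big|\operatorname{pr}(T\le t\mid\mathcal D)-F_0(t)-M^{-1/2}F_1(t)\big|=O(\Delta).
$$

Parts (i)–(iii) allow all the data to be discrete. Part (iii) gives the limit law whenever $M^{K/2}\alpha\to\infty$, whereas the bound $M^{-1/2}/\alpha$ requires $M^{1/2}\alpha\to\infty$. For fixed $\alpha$ and every $K\ge2$, the remainders in (ii) and (iv) are $o(M^{-1/2})$.

Corollary 1 shows that symmetric intervals need no correction.

**Corollary 1.** *The function $F_1$ is even. Hence, under regularity conditions and Condition 1,*
$$
\sup_{t\ge0}\big|\operatorname{pr}(|T|\le t\mid\mathcal D)-\{F_0(t)-F_0(-t)\}\big|=O(\Delta).
$$

When $e_1=1/2$, the function $F_1$ vanishes for the Horvitz–Thompson estimator. It then also vanishes for the Hájek estimator if the individual treatment effects are constant.

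### 3.3. Optimality of the remainder

Let $\mathsf r_K(m)$ be the number of vectors in $\mathbb Z^K$ with squared length $m$.

**Theorem 2.** *Fix $K\ge1$ and $e_1=1/2$, and let $M$ run through multiples of $2^{K+1}$. Let $m=m_M\le M$ be integers tending to infinity. There are populations with bounded data, and thresholds with $aM\asymp m$, that satisfy the regularity conditions and Condition 1 and have the following property. For the Horvitz–Thompson estimator and the Mahalanobis distance, the errors in Theorem 1(ii), Theorem 1(iv) and Corollary 1 are all at least $c\,m^{-K/2}\mathsf r_K(m)$ for large $M$.*

By counting lattice points in a ball, every interval $[m_0,2m_0]$ with $m_0$ large contains an $m$ with $\mathsf r_K(m)\gtrsim m^{K/2-1}$. Thus the remainder $(aM)^{-1}$ is optimal for $K\ge5$, at every order of magnitude of the threshold.

For $K\le4$, the ratio $\mathsf r_K(m)/m^{K/2-1}$ is unbounded, so the remainder $O\{(aM)^{-1}\}$ fails. For $K=4$, apply Jacobi's formula $\mathsf r_4(m)=8\sum_{j\mid m}j$, valid for odd $m$, to products of the first odd primes. A bounded ratio for $K=2$ or $3$ would carry over to $K=4$ through $\mathsf r_{K+1}(m)=\sum_j\mathsf r_K(m-j^2)$. For $K=1$, take $m$ to be a square; this also shows that $\Delta=(aM)^{-1/2}$ is optimal.

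**Remark 1.** We do not claim that $\Delta$ is optimal for $K=2,3,4$. Even for independent sums, the exact order for $K=2$ would settle the Gauss circle problem (Götze and Zaitsev, 2014). We also do not track how the constants depend on $K$, so our results do not cover the diverging dimensions of Wang and Li (2022).

## 4. Coverage of confidence intervals after regression adjustment

Su and Ding (2021) and Lu et al. (2023) study two regressions with full treatment–covariate interactions. Under $\mathcal D_x$, one regresses $Y_{ij}$ on $(1,Z_i,w_{ij},Z_iw_{ij})$ and uses the cluster-robust variance estimator. Under $\mathcal D_c$, one regresses $\tilde Y_{i\cdot}$ on $(1,Z_i,v_i,Z_iv_i)$ and uses the heteroskedasticity-robust variance estimator. The centered covariates $w_{ij}$ and $v_i$ have fixed dimensions. They may differ from the design covariates or be absent.

Let $\hat\tau^{\rm adj}$ be the coefficient of $Z_i$ and $\hat V$ its variance estimator. Put $T^{\rm adj}=(\hat\tau^{\rm adj}-\tau)/\hat V^{1/2}$, with any convention when this is undefined. For the first regression, let $\tilde\varepsilon^{\rm adj}_{i\cdot}(z)$ be the scaled cluster total of the residuals from the population fit of $Y_{ij}(z)$ on $(1,w_{ij})$. For the second, let it be the residual from the population fit of $\tilde Y_{i\cdot}(z)$ on $(1,v_i)$. In this section, define $F_0$ and Condition 1 with
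$$
y_i=\frac{e_0\tilde\varepsilon^{\rm adj}_{i\cdot}(1)+e_1\tilde\varepsilon^{\rm adj}_{i\cdot}(0)}{V_0^{1/2}},\qquad V_0=\sum_{z=0,1}\frac1{e_zM}\sum_{i=1}^M\tilde\varepsilon^{\rm adj}_{i\cdot}(z)^2.
$$

**Theorem 3.** *Under regularity conditions and Condition 1,*
$$
\sup_{t\ge0}\big|\operatorname{pr}(|T^{\rm adj}|\le t\mid\mathcal D)-\{F_0(t)-F_0(-t)\}\big|=O(\Delta).
$$
*The normal-based interval of nominal level $1-\varsigma$ has coverage at least $1-\varsigma-O(\Delta)$. Its coverage equals $1-\varsigma+O(\Delta)$ if $\tilde\varepsilon^{\rm adj}_{i\cdot}(1)=\tilde\varepsilon^{\rm adj}_{i\cdot}(0)$ for all $i$ and these residuals are uncorrelated with $x_i$.*

The last case occurs for the cluster-level regression when $v_i$ includes $c_i$ and $\tilde Y_{i\cdot}(1)-\tilde Y_{i\cdot}(0)$ is affine in $v_i$. Theorem 3 sharpens the coverage statements in Theorem 6 of Lu et al. (2023). At a fixed acceptance rate with $K\ge5$, it reduces their $o(1)$ bound on undercoverage to $O(M^{-1})$.

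## Appendix A. Proofs

### A.1. Regularity conditions

Theorems 1 and 2 and Corollary 1 use Condition 2.

**Condition 2.**

(i) $e_1$ is bounded away from $0$ and $1$, and the eigenvalues of $A$ are bounded away from $0$ and $\infty$.

(ii) $M^{-1}\sum_i|u_i|^4=O(1)$, and the smallest eigenvalue of the finite-population covariance matrix of $(y_i,x_i)$ is bounded away from $0$.

(iii) $a=O(1)$ and $aM\to\infty$.

Theorem 3 uses Condition 2 with $u_i=(y_i,x_i)$ as in Section 4, together with Condition 3 below. Let $g_{ij}=(1,w_{ij}^\top)^\top$, let $\varepsilon^{\rm adj}_{ij}(z)$ be the population residuals, and put
$$
P_i=\frac MN\sum_jg_{ij}g_{ij}^\top,\qquad b_i(z)=\frac MN\sum_jg_{ij}\varepsilon^{\rm adj}_{ij}(z).
$$
For the cluster-level regression, apply these definitions with one unit per cluster, having outcome $\tilde Y_{i\cdot}$ and covariates $v_i$.

**Condition 3.** $M^{-1}\sum_i\{|P_i|^8+|b_i(0)|^8+|b_i(1)|^8\}=O(1)$, and both $V_0$ and the smallest eigenvalue of $M^{-1}\sum_iP_i$ are bounded away from $0$.

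We prove Theorem 1 in a more general setting. The $u_i$ may be any centered vectors of fixed dimension that begin with $(y_i,x_i)$ and satisfy Condition 2. The statistics $T,Q$ may be any that satisfy (1), with a linear form $q_1$ and a quadratic form $q_2$ having bounded coefficients.

Replacing $x_i$ by $A^{1/2}x_i$ preserves the conditions, so we take $A=I_K$ in that proof. We assume that $M$ is large and put
$$
r=(aM)^{1/2},\qquad\sigma=e_1e_0M^{1/2}.
$$
The frequencies $\theta=(s,\xi)\in\mathbb R^{K+1}$ and $\xi\in\mathbb R^K$ are embedded in $\mathbb R^d$ so that $\theta^\top U=sL+\xi^\top S$.

We use two elementary facts. First, the law of $Z$ is that of independent Bernoulli$(e_1)$ variables conditioned on an event of probability at least $1/(M+1)$. Second, if a random sign $\varepsilon$ takes each value with probability at least $c$, then
$$
|Ee^{\mathrm ix\varepsilon}|\le\exp(-c'\sin^2x).\tag{2}
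$$

### A.2. Some preliminary results on generating functions

For $\zeta\in\mathbb C^d$, let $\Psi(\zeta)=Ee^{\zeta^\top U}$ and $\Psi_1(\zeta)=e^{\zeta^\top V\zeta/2}\{1+M^{-1/2}\kappa(\zeta)\}$.

**Lemma 1.** *If $|\operatorname{Re}\zeta|\le1$ and $|\zeta|\le M^{1/8}$, then*
$$
|\Psi(\zeta)-\Psi_1(\zeta)|\lesssim M^{-1}(1+|\zeta|)^6|e^{\zeta^\top V\zeta/2}|+e^{-cM^{1/4}}.
$$
*In particular, $|\Psi(\zeta)|\le\Psi(\operatorname{Re}\zeta)\lesssim1$ whenever $|\operatorname{Re}\zeta|\le1$.*

*Proof.* Following Erdős and Rényi (1959), Fourier inversion for the number of treated clusters gives $\Psi(\zeta)=I(\zeta)/I(0)$, where
$$
I(\zeta)=\int_{-\pi\sigma}^{\pi\sigma}\prod_i\psi\Big(\frac{\zeta^\top u_i+\mathrm ix}\sigma\Big)dx,\qquad\psi(x)=e_1e^{e_0x}+e_0e^{-e_1x}.
$$
Since $\max_i|u_i|\lesssim M^{1/4}$, we have $|\zeta^\top u_i|/\sigma\lesssim M^{-1/8}$. For $|x|\le c\sigma$, Taylor's formula and $\sum_iu_i=0$ show that the logarithm of the product is
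$$
\frac{\zeta^\top V\zeta}2-\frac{x^2}{2e_1e_0}+\frac{e_0-e_1}{6e_1^2e_0^2M^{3/2}}\sum_i(\zeta^\top u_i+\mathrm ix)^3+O\Big\{\frac{(1+|\zeta|+|x|)^4}M\Big\}.
$$
The cubic term is $M^{-1/2}\kappa(\zeta)$ plus an odd function of $x$. On $|x|\le M^{1/8}$, expand the exponential of the last two terms to first order, with error $O\{(1+|\zeta|+|x|)^6/M\}$. The odd part integrates to zero.

On $M^{1/8}<|x|\le c\sigma$, the logarithm has real part at most $C-x^2$ if $c$ is small. On $c\sigma<|x|\le\pi\sigma$, every factor has modulus at most $1-c'$. These ranges contribute $O(e^{-cM^{1/4}})$. Dividing by the same expansion at $\zeta=0$ proves the lemma. ∎

Lemma 2 extracts independent signs from the design.

**Lemma 2.** *There are a $\sigma$-field $\mathcal G$ and an event $\Omega\in\mathcal G$ with $\operatorname{pr}(\Omega^c)\lesssim e^{-cM}$ such that, on $\Omega$,*
$$
U=U_0+M^{-1/2}\sum_{b=1}^n\sum_{j=0}^K\varepsilon_{bj}\delta_{bj},\qquad n\asymp M.
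$$
*Here $U_0$ and $\delta_{bj}$ are $\mathcal G$-measurable, $|\delta_{bj}|\lesssim1$, and the $\varepsilon_{bj}$ are independent uniform signs given $\mathcal G$. For every $b$, the following two matrices have uniformly bounded inverses: the matrix of the first $K+1$ coordinates of $\delta_{b0},\ldots,\delta_{bK}$, and the matrix $X_b$ whose columns are the $S$-coordinates of $\delta_{b1},\ldots,\delta_{bK}$.*

*Proof.* By the fourth-moment bound, a fraction $x$ of the clusters contributes $O(x^{1/2}M)$ to $\sum_i(|u_i|+|u_i|^2)$. Delete the clusters with $|u_i|>C$ and any further $cM$ clusters. If $C$ is large and $c$ is small, the covariance matrix of the remaining $(y_i,x_i)$ is still bounded below. Hence, for any unit vector in $\mathbb R^{K+1}$, some remaining pair has a difference whose inner product with that vector is at least $c'$.

Choose $K+1$ disjoint pairs successively, each time using a unit vector orthogonal to the preceding differences. The determinant of the differences is bounded away from zero. By expansion along the first row, so is some $K\times K$ minor of the other rows. Label the pairs accordingly and call them a block. Repeating the construction gives $\asymp M$ disjoint blocks.

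Call a block active if each of its pairs has exactly one treated cluster. Under Bernoulli sampling, the blocks are independently active with probability $(2e_1e_0)^{K+1}$. By Hoeffding's inequality, there is $n\asymp M$ such that the event $\Omega$ of at least $n$ active blocks has the required probability, also under our design. Select the first $n$ active blocks. Let $\mathcal G$ record all pair totals of $Z$ and all assignments outside the selected blocks. Exchanging the assignments within a selected pair preserves the conditional law. The representation follows with $\delta_{bj}=(u_i-u_{i'})/(2e_1e_0)$ for the pair $(i,i')$. ∎

Write $E_*$ for expectation given $\mathcal G$ on $\Omega$, and $\Psi_*(\zeta)=E_*e^{\zeta^\top U}$. Let $\rho\in\mathbb R^d$ satisfy $|\rho|\le1$. Jensen's inequality and Lemma 1 give
$$
E(e^{\rho^\top U_0};\Omega)\lesssim1.\tag{3}
$$
Tilting the signs by $e^{\rho^\top U}$ and applying (2) gives, for $\eta\in\mathbb R^d$,
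$$
|\Psi_*(\rho+\mathrm i\eta)|\lesssim e^{\rho^\top U_0}\exp\Big\{-c\sum_{b,j}\sin^2(M^{-1/2}\eta^\top\delta_{bj})\Big\}.\tag{4}
$$

This has two consequences. First, there is a small constant $c_0$, fixed from now on, such that
$$
|\Psi(\rho+\mathrm i\theta+\mathrm i\eta)|\lesssim e^{-c|\theta|^2}\qquad(\|\theta\|_\infty\le c_0M^{1/2},\ |\eta|\le c_0|\theta|).\tag{5}
$$
Indeed, the arguments of the sines then lie in $[-1,1]$, and $\sum_j\{(\theta+\eta)^\top\delta_{bj}\}^2\gtrsim|\theta|^2$ for each $b$. The event $\Omega^c$ contributes $O(e^{-cM})$ because $|U|\lesssim M^{1/2}$. We also take $c_0$ small enough that $(\theta+\eta)^\top V(\theta+\eta)\gtrsim|\theta|^2$ whenever $|\eta|\le c_0|\theta|$.

Second, let $\mathcal C$ be any cube of side $O(M^{1/2})$ in the space of $\theta$ or in the space of $\xi$. Uniformly in its center and in $\eta\in\mathbb R^d$,
$$
\int_{\mathcal C}|\Psi_*(\rho+\mathrm i\eta+\mathrm i\theta)|\,d\theta\lesssim e^{\rho^\top U_0}.\tag{6}
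$$
To see this, bound the exponential in (4) by the average over $b$ of $\exp\{-cn\sum_j\sin^2(\cdot)\}$, using the inequality of arithmetic and geometric means. For each $b$, change variables by $M^{-1/2}$ times the appropriate matrix of Lemma 2, omitting $j=0$ in the space of $\xi$. Each new variable ranges over an interval of bounded length, on which $\int e^{-cn\sin^2x}dx\lesssim M^{-1/2}$. These factors cancel the Jacobian.

### A.3. A bound for quadratic exponential sums

For a lattice $\Lambda\subset\mathbb R^K\times\mathbb R^K$, let $\Upsilon(\Lambda)$ be the supremum of the reciprocal covolumes of its nonzero sublattices of all ranks. All our lattices have determinant $\asymp1$. We use three standard facts from the geometry of numbers.

- If the shortest nonzero vector has length $\gtrsim1$, then $\Upsilon(\Lambda)\lesssim1$.
- A bounded linear map with bounded inverse changes $\Upsilon$ by a bounded factor.
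- The centered ball of radius $x\ge1$ contains $O\{x^{2K}\Upsilon(\Lambda)\}$ lattice points. Hence $\sum_{v\in\Lambda}e^{-c|v|}\lesssim\Upsilon(\Lambda)$.

Let $g\in\mathrm{SL}_2(\mathbb R)$ act on $\mathbb R^K\times\mathbb R^K$ as $g\otimes I_K$, and let $O_\phi$ be the rotation by $\phi$. We use the following inequality of Götze and Margulis (Götze and Zaitsev, 2014, Lemma 8.2; see also Buterus et al., 2022). If $\beta K>2$, then for every $g\in\mathrm{SL}_2(\mathbb R)$ and every lattice $\Lambda$ of determinant one,
$$
\int_0^{2\pi}\Upsilon(gO_\phi\Lambda)^\beta d\phi\le C_{\beta,K}\,\Upsilon(\Lambda)^\beta\|g\|^{\beta K-2}.\tag{7}
$$
Rescaling extends it to determinants $\asymp1$.

**Lemma 3.** *On $\Omega$ there is a function $\Theta:\mathbb R\to[0,1]$, depending on $\mathcal G$, such that, for $|\rho|\le1$, $\eta\in\mathbb R^d$ and $\nu\in\mathbb R$,*
$$
\big|E_*\exp\{(\rho+\mathrm i\eta)^\top U-(1-\mathrm i\nu)|S|^2/a\}\big|\lesssim a^{K/2}e^{\rho^\top U_0}\,\Theta(\nu/r^2)^{1/2},\tag{8}
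$$
*and, for each fixed $\beta>2/K$,*
$$
\int_{|t|>1/r}\frac{\Theta(t)^\beta}{|t|(1+|t|)^2}\,dt\lesssim r^{-2}.\tag{9}
$$

*Proof. Step 1: reduction to the scale of the threshold.* Choose disjoint sets $\mathcal I,\mathcal J$ of $m=\lfloor cr^2\rfloor$ selected blocks each. Call the signs $\varepsilon_b=(\varepsilon_{b1},\ldots,\varepsilon_{bK})^\top$, $b\in\mathcal I\cup\mathcal J$, free. Let $U',S'$ be $U,S$ with the free signs replaced by zero. Then
$$
S=S'+M^{-1/2}(\Sigma_{\mathcal I}+\Sigma_{\mathcal J}),\qquad\Sigma_{\mathcal I}=\sum_{b\in\mathcal I}X_b\varepsilon_b,\qquad\Sigma_{\mathcal J}=\sum_{b\in\mathcal J}X_b\varepsilon_b.
$$
Condition on the other signs, and let $o$ be a unit vector with $o^\top S'=|S'|$. For $w=a^{-1/2}S$,
$$
e^{-|w|^2}=e^{1/4-o^\top w}\,e^{-|w-o/2|^2},
$$
and the last factor is a Gaussian average of the functions $e^{\mathrm i\xi^\top(w-o/2)}$. The real exponent $\rho^\top U-o^\top w$ equals $\rho^\top U'-a^{-1/2}|S'|$ plus a linear form in $O(r^2)$ free signs with coefficients $O(1/r)$. The exponential of this form has bounded mean, and tilting by it keeps the probability of each sign in $[c,1-c]$.

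With $t=\nu/r^2$, the conditional expectation is therefore at most a constant times $\exp(\rho^\top U'-a^{-1/2}|S'|)\,\vartheta(t)$ in modulus, where
$$
\vartheta(t)=\sup\big|\tilde E\exp\{\mathrm i\,l(\varepsilon)+\mathrm it|\Sigma_{\mathcal I}+\Sigma_{\mathcal J}|^2\}\big|.
$$
The supremum is over real linear forms $l$ and product laws $\tilde E$ with probabilities in $[c,1-c]$. Put $\Theta=\vartheta^2$.

Since $E_*|S-S'|\lesssim a^{1/2}$, Jensen's inequality in the free signs gives the first bound below. The Fourier transform of $e^{-|w|}$ gives the second, and (6) gives the third:
$$
\begin{aligned}
E_*e^{\rho^\top U'-a^{-1/2}|S'|}&\lesssim E_*e^{\rho^\top U-a^{-1/2}|S|}\lesssim a^{K/2}\int\frac{|\Psi_*(\rho+\mathrm i\xi)|}{(1+a|\xi|^2)^{(K+1)/2}}\,d\xi\\
&\lesssim a^{K/2}e^{\rho^\top U_0}\sum_{j\in\mathbb Z^K}(1+r|j|)^{-K-1}.
\end{aligned}
$$
The sum is bounded, which proves (8).

*Step 2: symmetrization.* Let $R$ be the difference of two independent copies of $\Sigma_{\mathcal J}$ under a given product law. Apply the Cauchy–Schwarz inequality in the signs of $\mathcal I$, then (2), then Hölder's inequality. The squared modulus in the definition of $\vartheta$ is at most
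$$
\tilde E\exp\Big[-c\sum_{b\in\mathcal I}\sum_{j=1}^K\sin^2\{2t(X_b^\top R)_j\}\Big]\le\prod_{b\in\mathcal I}\Big(\tilde E\exp\Big[-cm\sum_{j=1}^K\sin^2\{2t(X_b^\top R)_j\}\Big]\Big)^{1/m}.
$$
Let $\Pi\in\mathbb Z^K$ have independent coordinates, each the difference of two independent Poisson variables of mean $cm/4$. Then $Ee^{2\mathrm ix\Pi_1}=e^{-cm\sin^2x}$. The $b$th expectation on the right thus equals
$$
E\big|\tilde E\exp\{4\mathrm it(X_b\Pi)^\top\Sigma_{\mathcal J}\}\big|^2.
$$
Applying (2) and Hölder's inequality again, with $B_{bb'}=(4/\pi)X_{b'}^\top X_b$, we obtain
$$
\Theta(t)\le\prod_{b\in\mathcal I,\,b'\in\mathcal J}\Big(E\exp\Big[-cm\sum_{j=1}^K\sin^2\{\pi t(B_{bb'}\Pi)_j\}\Big]\Big)^{1/m^2}.
$$

Since $m\asymp r^2$, we have $|Ee^{(\pm1/r+\mathrm ix)\Pi_1}|\lesssim e^{-cr^2(1-\cos x)}$. Fourier inversion then gives $\operatorname{pr}(\Pi=l)\lesssim r^{-K}e^{-|l|/r}$ for $l\in\mathbb Z^K$. Also $e^{-cm\sin^2\pi x}\lesssim e^{-r\operatorname{dist}(x,\mathbb Z)}$. Each expectation in the last product is therefore at most a constant times
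$$
r^{-K}\sum_{l,l'\in\mathbb Z^K}\exp(-|l|/r-r|l'-tB_{bb'}l|)\lesssim r^{-K}\Upsilon(D_rN_t\Lambda_{bb'}),
$$
where
$$
D_r=\begin{pmatrix}r&0\\0&1/r\end{pmatrix},\qquad N_t=\begin{pmatrix}1&-t\\0&1\end{pmatrix},\qquad\Lambda_{bb'}=\mathbb Z^K\times B_{bb'}\mathbb Z^K.
$$
Raising the geometric mean to the power $\beta$ and then passing to the arithmetic mean gives
$$
\Theta(t)^\beta\lesssim r^{-\beta K}m^{-2}\sum_{b,b'}\Upsilon(D_rN_t\Lambda_{bb'})^\beta.\tag{10}
$$

*Step 3: averaging over $t$.* Fix $b,b'$ and drop these subscripts. Both $B$ and $B^{-1}$ are bounded. Let $1/r\le x\le1$ and $x\le|t_0|\le2x$. The lattice $\Lambda'=D_{1/x}N_{t_0}\Lambda$ consists of the vectors $((l'-t_0Bl)/x,\ xBl)$.

Its nonzero vectors have length $\gtrsim1$. This is clear if $l=0$ or $|Bl|\ge1/(4x)$. Otherwise $|t_0Bl|\le1/2$, so $|l'-t_0Bl|\ge|t_0Bl|\gtrsim x$. Hence $\Upsilon(\Lambda')\lesssim1$. The same holds for $x=1$ and every $t_0$, because $|Bl|\gtrsim1$ for $l\ne0$.

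For $y\in[0,1]$ and $\phi=\arctan y$, we have
$$
D_rN_{t_0+x^2y}\Lambda=D_{rx}N_y\Lambda',\qquad N_y=\begin{pmatrix}\sec\phi&0\\-\sin\phi&\cos\phi\end{pmatrix}O_\phi.
$$
The triangular factor stays bounded after conjugation by $D_{rx}$, since $rx\ge1$. By (7) and (10), the mean of $\Theta^\beta$ over $[t_0,t_0+x^2]$ is therefore
$$
O\{r^{-\beta K}(rx)^{\beta K-2}\}=O(r^{-2}x^{\beta K-2}).
$$
The same bound holds for the mean over $x\le|t|\le2x$, and the mean over any unit interval is $O(r^{-2})$. Summing over $x=2^j/r\le1$ and over unit intervals proves (9). ∎

### A.4. An expansion for smoothed functions

Put
$$
\tilde T=L+M^{-1/2}q_2(U),\qquad\tilde Q=|S|^2/a-M^{-1/2}q_1(U).
$$
Choose a smooth $\chi\ge0$ supported in $[-1,1]^d$ whose translates $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z^d$, sum to one. For a given $k$, put $\rho=k/|k|$, with $\rho=0$ if $k=0$, and $\gamma_k=a^{K/2}e^{-|k|}$. We write $x\preceq y$ for $x\le C(1+|k|)^Cy$.

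For a smooth $h$ supported in $k+[-1,1]^d$, let $\|h\|$ be the largest supremum norm of its derivatives of order at most $d+K+14$. Fourier inversion for $h(v)e^{-\rho^\top v}$ gives
$$
h(v)=\int h^\circ(\eta)e^{(\rho+\mathrm i\eta)^\top v}d\eta,\qquad|h^\circ(\eta)|\lesssim e^{-|k|}\|h\|(1+|\eta|)^{-d-K-14}.\tag{11}
$$
With (6), this shows that for any family $h_\theta$ of such functions and any $\eta\in\mathbb R^d$,
$$
\int_{\mathcal C}\big|E_*\{h_\theta(U)e^{\mathrm i(\theta+\eta)^\top U}\}\big|\,d\theta\lesssim e^{\rho^\top U_0-|k|}\sup_{\theta\in\mathcal C}\|h_\theta\|.\tag{12}
$$

For a smooth $h$ with polynomially bounded derivatives, define Schwartz functions $p_h,p_h^\kappa$ on $\mathbb R^{K+1}$ by
$$
\int e^{\mathrm i\theta^\top x}p_h(x)dx=E\{h(G)e^{\mathrm i\theta^\top G}\},\qquad\int e^{\mathrm i\theta^\top x}p^\kappa_h(x)dx=E\big[\kappa(\nabla)\{h(v)e^{\mathrm i\theta^\top v}\}\big|_{v=G}\big].\tag{13}
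$$
Explicitly, $p_h(x)=p(x)Eh(Jx+G')$, where $J$ is the bounded regression matrix of $G$ on $(G_L,G_S)$ and $G'$ is the residual. By Leibniz's rule, $p_h^\kappa$ is a linear combination, with bounded coefficients, of derivatives of the functions $p_{h'}$, where $h'$ is a derivative of $h$ and the total order is three. Define
$$
\mathcal E_h(t,\lambda)=\int_{|w|^2\le a\lambda}\{p_h+M^{-1/2}(p_h^\kappa-\partial_tp_{q_2h})\}(t,w)\,dw+M^{-1/2}\partial_\lambda\int_{|w|^2\le a\lambda}p_{q_1h}(t,w)\,dw.
$$
The derivatives of $\chi_k$ at $v$ are $O(e^{|v|-|k|})$. Rescaling the ball to radius one therefore shows that, for $\lambda\in[1/2,3/2]$,
$$
|\mathcal E_{\chi_k}|+|\partial_\lambda\mathcal E_{\chi_k}|\preceq\gamma_k,\qquad\mathcal E_{\chi_k}(t,\lambda)=0\ \text{ for }|t|>|k|+1.\tag{14}
$$
By linearity,
$$
\sum_k\mathcal E_{\chi_k}(t,1)=\mathcal E_1(t,1)=\alpha\{F_0'(t)+M^{-1/2}F_1'(t)\}.\tag{15}
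$$

Let $H=r^2$ if $K\ge4$, and $H=r^{2K/(K+1)}$ if $K\le3$. Then $M^{-1}\lesssim H^{-1}\le\Delta$. Fix a smooth probability density $\varpi$ supported in $[0,1]$. For $|\lambda_0-1|\le1/4$, put
$$
\lambda_x=\lambda_0+x/H,\qquad g(y)=\int1(y\le\lambda_x)\varpi(x)\,dx.
$$
We write $\hat f(s)=\int f(t)e^{-\mathrm ist}dt$.

**Lemma 4.** *Let $|k|\le2\log M$. Let $f$ be continuous and integrable, with $\hat f$ supported in $[-B,B]$ and $|\hat f(s)|\preceq(1+|s|)^{-1}$. Suppose either that $B=c_0M^{1/2}$, or that Condition 1 holds and $B=c_1M/(1+|k|)$ for a sufficiently small constant $c_1$. Then*
$$
\Big|E\{\chi_k(U)f(\tilde T)g(\tilde Q)\}-\iint f(t)\mathcal E_{\chi_k}(t,\lambda_x)\varpi(x)\,dt\,dx\Big|\preceq\gamma_k\Delta.
$$

*Proof.* Let $\Gamma(\mu,\lambda)=\int_{|w|^2\le\lambda}e^{-\mathrm i\mu w_1}dw$ and $\mu=a^{1/2}|\xi|$. Fourier inversion gives
$$
\chi_k(U)f(\tilde T)g(\tilde Q)=(2\pi)^{-K-1}\int h_\theta(U)e^{\mathrm i\theta^\top U}d\theta,\tag{16}
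$$
where
$$
h_\theta(v)=a^{K/2}\chi_k(v)\hat f(s)e^{\mathrm isM^{-1/2}q_2(v)}\int\Gamma\{\mu,\lambda_x+M^{-1/2}q_1(v)\}\varpi(x)\,dx.
$$
Partition the space of $\xi$ into the cubes $\mathcal C_j=c_0M^{1/2}(2j+[-1,1]^K)$, $j\in\mathbb Z^K$. We split (16) into three regions. The low region has $|s|\le c_0M^{1/2}$ and $\xi\in\mathcal C_0$. The middle region has $|s|\le c_0M^{1/2}$ and $\xi\notin\mathcal C_0$. The high region has $|s|>c_0M^{1/2}$. Errors that decay faster than every power of $M$ are negligible, because $\gamma_k\Delta\gtrsim M^{-K/2-3}$.

*Step 1: the low region.* Let $\theta$ lie in this region and $\zeta=\rho+\mathrm i\theta+\mathrm i\eta$. For all $\eta$,
$$
|\Psi(\zeta)-\Psi_1(\zeta)|\lesssim M^{-1}(1+|\zeta|)^{11}.
$$
This follows from Lemma 1 if $|\zeta|\le M^{1/8}$, and from $|\Psi|+|\Psi_1|\lesssim(1+|\zeta|)^3$ otherwise. If $|\eta|\le c_0|\theta|$, the bound improves to $M^{-1}e^{-c|\theta|^2}$, by Lemma 1 in the first case and by (5) in the second. Integrating against (11) gives
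$$
\Big|E\{h(U)e^{\mathrm i\theta^\top U}\}-\int e^{\mathrm i\theta^\top x}(p_h+M^{-1/2}p_h^\kappa)(x)\,dx\Big|\lesssim\frac{e^{-|k|}\|h\|}{M(1+|\theta|)^{K+3}}.\tag{17}
$$
The same splitting of $\eta$ shows that both transforms in (13) are
$$
O\{e^{-|k|}\|h\|(1+|\theta|)^{-K-11}\}\qquad\text{for all }\theta\in\mathbb R^{K+1}.\tag{18}
$$

For $\lambda\in[1/4,2]$ we have $|\partial_\lambda^j\Gamma|\lesssim(1+\mu)^j$. Each derivative of $h_\theta$ in $v$ therefore costs a factor $\preceq1+M^{-1/2}|\theta|$, which is bounded in the low region. There $\|h_\theta\|\preceq a^{K/2}$, and Taylor's formula gives
$$
\|h_\theta-h^0_\theta-M^{-1/2}h^1_\theta\|\preceq a^{K/2}M^{-1}(1+|\theta|)^2,
$$
where
$$
h_\theta^0=a^{K/2}\chi_k\hat f(s)\int\Gamma(\mu,\lambda_x)\varpi(x)dx,\qquad h^1_\theta=a^{K/2}\chi_k\hat f(s)\int(\mathrm isq_2+q_1\partial_\lambda)\Gamma(\mu,\lambda_x)\varpi(x)dx.
$$
For every $\theta$, we also have $\|h^0_\theta\|\preceq a^{K/2}$ and $\|h^1_\theta\|\preceq a^{K/2}(1+|\theta|)$.

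Apply (17) with $h=h_\theta$. By (18), we may then replace $h_\theta$ by $h^0_\theta+M^{-1/2}h_\theta^1$, drop the product of the two terms of order $M^{-1/2}$, and extend the integral to all $\theta$. The total error is $\preceq\gamma_k/M$. By Parseval's identity, the remaining expression is the double integral in the lemma. It remains to bound the other two regions by $\gamma_k\Delta$.

*Step 2: the high region.* This region matters only for the second choice of $B$. It suffices to show that $E\{\chi_k(U)e^{\mathrm is\tilde T}g(\tilde Q)\}$ decays faster than every power of $M$, uniformly over $c_0M^{1/2}\le|s|\le B$.

Let $|\xi|+|\xi_0|\le M^{5/4}$ and $|\eta|\le\delta M^{1/2}$, and put
$$
\phi_i=\sigma^{-1}\{(\theta+\eta)^\top u_i+M^{-1/2}\xi_0q_1(u_i)\}.
$$
The term in $\eta$ changes $M^{-1}\sum_ie^{\mathrm i\phi_i}$ by $O(\delta)$. For a small fixed $\delta$, Condition 1 thus gives $|\sum_ie^{\mathrm i\phi_i}|\le(1-c)M$. Hence
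$$
\big|Ee^{\mathrm i\sum_iZ_i\phi_i}\big|\le(M+1)\sup_x\prod_i|e_0+e_1e^{\mathrm i(\phi_i+x)}|\le(M+1)\sup_xe^{-e_1e_0\sum_i\{1-\cos(\phi_i+x)\}}\lesssim e^{-cM}.\tag{19}
$$

Only these frequencies matter. On the support of $\chi_k$, we have $g(\tilde Q)=\psi\{S,M^{-1/2}q_1(U)\}$, where $\psi(w,x)$ is $g(|w|^2/a-x)$ times a fixed smooth cutoff in $x$. The function $\psi$ has bounded support, and its derivatives of order $j$ are $O(M^j)$. Its Fourier transform is therefore bounded, and its absolute integral beyond $M^{5/4}$ decays faster than every power of $M$.

Similarly, if $c_1$ is small, the gradient of $sM^{-1/2}q_2$ is at most $\delta M^{1/2}/2$ on the support of $\chi_k$, and its second derivatives are $O(M^{1/2})$. Integration by parts shows that the Fourier transform of $\chi_ke^{\mathrm isM^{-1/2}q_2}$ is $O(|\eta|^{-j})$ for every $j$ when $|\eta|>\delta M^{1/2}$. Inserting both Fourier representations and using (19) proves the claim.

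*Step 3: reduction for the middle region.* For fixed $s$, the integral in (16) over all $\xi$ is $\preceq1$, and the integral over $\mathcal C_0$ is $O(M^C)$. The middle part of (16) is thus $O(M^C)$, and $\Omega^c$ is negligible. By (3), it suffices to show that its $E_*$-expectation is $\preceq\gamma_*\Delta$ in modulus, where $\gamma_*=\gamma_ke^{\rho^\top U_0}$.

*Step 4: the middle region for $K\le3$.* The standard asymptotics of Bessel functions (Stein, 1993, Chapter VIII) give, for $\mu\ge1$ and $\lambda\in[1/4,2]$,
$$
\Gamma(\mu,\lambda)=\sum_\pm e^{\pm\mathrm i\mu\lambda^{1/2}}\Gamma_\pm(\mu,\lambda),\qquad|\partial_\lambda^j\Gamma_\pm|\lesssim\mu^{-(K+1)/2}.
$$
Define $\phi(x,v)$ by
$$
\{\lambda_x+M^{-1/2}q_1(v)\}^{1/2}=\lambda_0^{1/2}+\frac{q_1(v)}{2(\lambda_0M)^{1/2}}+\frac{\phi(x,v)}H.
$$
On the relevant supports, $\partial_x\phi\ge1/3$. Since $H\lesssim M$, every derivative of $\phi$ of fixed order is $\preceq1$. Repeated integration by parts in $x$ thus gains any power of $(1+\mu/H)^{-1}$, also after differentiation in $v$.

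On $\mathcal C_j$ with $j\ne0$, we have $\mu\asymp r|j|$, and $M^{-1/2}\mu$ varies by $O(1)$. Consequently $h_\theta(v)=\sum_\pm e^{\pm\mathrm i\eta_j^\top v}h_\theta^\pm(v)$, where $\eta_j$ is constant on $\mathcal C_j$ and
$$
\|h^\pm_\theta\|\preceq a^{K/2}(r|j|)^{-(K+1)/2}(1+r|j|/H)^{-K-1}.
$$
Apply (12) and sum over $j\ne0$, recalling that $H=r$ when $K=1$. The result is $\preceq\gamma_*H^{(K-1)/2}r^{-K}=\gamma_*\Delta$.

*Step 5: the middle region for $K\ge4$.* Put $\langle\nu\rangle=|1-\mathrm i\nu|$. Fourier inversion for $e^yg(y)$ gives
$$
g(y)=\frac1{2\pi}\int g^\circ(\nu)e^{-(1-\mathrm i\nu)y}d\nu,\qquad|g^\circ(\nu)|\lesssim\langle\nu\rangle^{-1}(1+|\nu|/r^2)^{-2}.
$$
Define $\Xi(s,\nu)=E_*\{\chi_k(U)e^{\mathrm is\tilde T-(1-\mathrm i\nu)\tilde Q}\}$, and insert
$$
e^{-(1-\mathrm i\nu)|S|^2/a}=\Big\{\frac a{4\pi(1-\mathrm i\nu)}\Big\}^{K/2}\int\exp\Big\{\mathrm i\xi^\top S-\frac{a|\xi|^2}{4(1-\mathrm i\nu)}\Big\}d\xi.
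$$
This gives $\Xi=\sum_j\Xi_j$, where $\Xi_j$ is the contribution of $\mathcal C_j$. The middle part is the integral over all $\xi$ minus that over $\mathcal C_0$. Its $E_*$-expectation is therefore
$$
\frac1{4\pi^2}\int g^\circ(\nu)\int_{|s|\le c_0M^{1/2}}\hat f(s)\{\Xi(s,\nu)-\Xi_0(s,\nu)\}\,ds\,d\nu.\tag{20}
$$

For $|s|\le2c_0M^{1/2}$, the function $h=\chi_k\exp\{M^{-1/2}(\mathrm isq_2+q_1)\}$ has $\|h\|\preceq1$. The factor $\exp\{-\mathrm i\nu M^{-1/2}q_1(U)\}$ is a linear phase. Thus (12) gives the first bound below, while (11) and (8) give the second:
$$
\int_{|s|\le2c_0M^{1/2}}|\Xi_j(s,\nu)|\,ds\preceq\gamma_*\langle\nu\rangle^{-K/2}e^{-cr^2|j|^2/\langle\nu\rangle^2},\qquad|\Xi(s,\nu)|\preceq\gamma_*\Theta(\nu/r^2)^{1/2}.\tag{21}
$$
By the first bound, the range $|\nu|\le r$ contributes $\preceq\gamma_*r^{-K/2}$ to (20). So does $\Xi_0$ on the range $|\nu|>r$. Since $r^{-K/2}\le\Delta$, only $\Xi$ on $|\nu|>r$ remains.

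Integrating the second bound directly in $s$ would lose a factor $\log M$, so we interpolate. The function $\Xi(\cdot,\nu)$ is the Fourier transform of a complex measure. Its total variation measure is dominated by the positive measure whose transform is $\Xi(\cdot,0)$. The triangular function $\mathsf t(s)=\{1-|s|/(2c_0M^{1/2})\}_+$ has a nonnegative Fourier transform. Therefore
$$
\int\mathsf t(s)|\Xi(s,\nu)|^2ds\le\int\mathsf t(s)|\Xi(s,0)|^2ds\le\Xi(0,0)\int_{|s|\le2c_0M^{1/2}}|\Xi(s,0)|\,ds\preceq\gamma_*^2,
$$
where the last step uses both bounds in (21).

Fix $0<\beta<1/2$. Bound $|\Xi|^{2\beta}$ by (21), and apply Hölder's inequality and the last display to $|\Xi|^{1-2\beta}$. The conjugate exponent is $2/(1+2\beta)>1$, and this power of $(1+|s|)^{-1}$ is integrable. Hence
$$
\int_{|s|\le c_0M^{1/2}}\frac{|\Xi(s,\nu)|}{1+|s|}\,ds\preceq\gamma_*\Theta(\nu/r^2)^\beta.
$$
The remaining part of (20) is thus $\preceq\gamma_*$ times the integral in (9).

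For $K\ge5$, take $\beta=9/20>2/K$ to obtain $\gamma_*r^{-2}$. For $K=4$, the weight in (9) has total mass $O(\log r)$. Hölder's inequality and (9) with an exponent $\beta'>1/2$ give $\gamma_*r^{-2\beta/\beta'}\log r$. This is $O(\gamma_*\Delta)$ when $\beta$ and $\beta'$ are close enough to $1/2$. ∎

### A.5. Proof of Propositions 1 and 2

*Proof of Proposition 1.* The means of $u_i$ in the treated and control arms are $e_0M^{-1/2}U$ and $-e_1M^{-1/2}U$. In the Horvitz–Thompson case this gives $T=L$, and we take $Q=S^\top AS/a$.

In the Hájek case, the arm means of $\tilde\omega_i$ are $\bar\omega_1=1+e_0M^{-1/2}W$ and $\bar\omega_0=1-e_1M^{-1/2}W$. Then
$$
T=\frac{e_0E_1}{\bar\omega_1}+\frac{e_1E_0}{\bar\omega_0},\qquad M^{1/2}\hat\tau_{{\rm haj},x}=\Big(\frac{e_0}{\bar\omega_1}+\frac{e_1}{\bar\omega_0}\Big)S=\frac S{\bar\omega_1\bar\omega_0}.
$$
Take $Q=S^\top AS/a+1-(\bar\omega_1\bar\omega_0)^2$ and expand in $M^{-1/2}W$. ∎

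*Proof of Proposition 2.* Almost surely, the phase in Condition 1 is an affine function of $(y_i^\circ,x_i^\circ,n_i)$ with coefficients $O(M)$. The coefficient of $y_i^\circ$ is $sM/N\asymp s$. When this coefficient is at least $b'>0$ in modulus, the characteristic function of $(y_i^\circ,x_i^\circ,n_i)$ has modulus at most
$$
E\sup_{|s|\ge b'}\big|E(e^{\mathrm isy_i^\circ}\mid x_i^\circ,n_i)\big|<1,
$$
by the Riemann–Lebesgue lemma. The empirical and true characteristic functions are almost surely $O(1)$-Lipschitz. Apply Hoeffding's inequality on a $1/M$-net of the ball of radius $M^2$, and then the Borel–Cantelli lemma. The two functions are almost surely uniformly close on that ball, which proves the claim. ∎

### A.6. Proof of Theorem 1 and Corollary 1

The functions $p_1^\kappa=\kappa(-\nabla)p$, $\partial_tp_{q_2}$ and $p_{q_1}$ are odd in $(t,w)$, and the ball is symmetric. Hence $F_1'$ is odd. Since $\alpha\asymp a^{K/2}$, we also have $\int|F_1'|\lesssim1$. It follows that $F_1(\pm\infty)=0$ and that $F_1$ is even. Corollary 1 therefore follows from Theorem 1(iv) and the continuity of $F_0$ and $F_1$.

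Let $\varphi$ be a function as in (ii) or the indicator of a half-line $(-\infty,t]$. By linearity we may assume $\varphi\ge0$. Fix $|k|\le2\log M$. When $\chi_k(U)>0$, we have $|\tilde T|\le|k|+2$, and (1) gives
$$
|T-\tilde T|+|Q-\tilde Q|\le\epsilon_k=C(1+|k|)^3/M.
$$
Let $g^+$ and $g^-$ be the function $g$ with $\lambda_0=1+\epsilon_k$ and $\lambda_0=1-\epsilon_k-1/H$, respectively. Then $0\le g^-(\tilde Q)\le1_{\mathcal D}\le g^+(\tilde Q)$.

We next construct $f^\pm$ that satisfy the assumptions of Lemma 4, together with
$$
f^-(\tilde T)\le\varphi(T)\le f^+(\tilde T),\qquad\int_{|t'|\le|k|+1}|f^\pm-\varphi|(t')\,dt'\preceq\delta_M.
$$

For smooth $\varphi$, multiply $\varphi\pm C\epsilon_k$ by a smooth cutoff that equals one on $|t'|\le|k|+2$ and zero on $|t'|\ge|k|+3$. Convolve the product with $B\psi(B\,\cdot)$, where $B=c_0M^{1/2}$ and $\psi$ is a real even Schwartz function of integral one with $\hat\psi$ supported in $[-1,1]$. The convolution changes the function by $O(1/M)$. Thus $\delta_M=1/M$ is admissible.

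For an indicator, we use Selberg's functions (Vaaler, 1985). For any bounded interval $I$ and any $B>0$, they are continuous integrable functions $f^-\le1_I\le f^+$ with Fourier transforms supported in $[-B,B]$ and $\int|f^\pm-1_I|=2\pi/B$. In particular, $|\hat f^\pm(s)|\le\min(|I|,2/|s|)+2\pi/B$. Take the majorant for $(-\infty,t+\epsilon_k]\cap[-|k|-2,|k|+2]$ and the minorant for the same set with $t-\epsilon_k$. Use the zero function for an empty set. Thus $\delta_M=M^{-1/2}$ is admissible in general, and $\delta_M=1/M$ is admissible under Condition 1.

In all cases,
$$
\chi_k(U)f^-(\tilde T)g^-(\tilde Q)\le\chi_k(U)\varphi(T)1_{\mathcal D}\le\chi_k(U)f^+(\tilde T)g^+(\tilde Q).
$$
Lemma 4 and (14) give
$$
\Big|E\{\chi_k(U)\varphi(T)1_{\mathcal D}\}-\int\varphi(t')\mathcal E_{\chi_k}(t',1)\,dt'\Big|\preceq\gamma_k(\Delta+\delta_M).
$$

Sum over $|k|\le2\log M$; the factor $e^{-|k|}$ absorbs all powers of $1+|k|$. By Hoeffding's inequality under Bernoulli sampling, the other indices contribute $O\{Me^{-c(\log M)^2}\}$ to the expectation. By (14), they contribute $O(a^{K/2}/M)$ to the integral. With (15), we conclude that
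$$
E\{\varphi(T)1_{\mathcal D}\}=\alpha\Big\{\int\varphi\,d(F_0+M^{-1/2}F_1)+O(\Delta+\delta_M)\Big\}.
$$
The choice $\varphi=1$ proves (i). Dividing by $\operatorname{pr}(\mathcal D)$ proves (ii)–(iv). ∎

### A.7. Proof of Theorem 2

We may assume $\mathsf r_K(m)>0$. Take clusters of size one and divide them equally into $2^K$ cells, labelled by $c_i^\circ\in\{-1,1\}^K$. In every cell, let $Y_{i1}(1)=Y_{i1}(0)=y_i$ run through the same list, with mean zero and mean square one. For the list, take a standardized sample from the uniform distribution. By the proof of Proposition 2, we can choose it so that its empirical characteristic function stays bounded away from one in modulus on $b\le|s|\le M/b$, for each fixed $b$.

Set $c_i=c_i^\circ+\delta y_i(1,0,\ldots,0)^\top$, where $0<\delta\le M^{-2}$ will be chosen very small for each $M$. Condition 1 holds within each cell, and hence overall. Condition 2 holds for the thresholds chosen below.

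Let $I\in\mathbb Z^K$ have as its $j$th coordinate the number of treated clusters with $c_{ij}^\circ=1$, minus $M/4$. We first show that
$$
\operatorname{pr}(I=l,\ T\ge2K^{1/2})\gtrsim M^{-K/2}\qquad(l\in\mathbb Z^K,\ |l|^2\le M).\tag{22}
$$
The centered numbers of treated clusters in the cells lie in a lattice of rank $D=2^K-1$. The linear map from this lattice to $I$ is onto $\mathbb Z^K$, as one sees by moving a treated cluster between two cells that differ in one coordinate. Each such $l$ therefore has $\gtrsim M^{(D-K)/2}$ preimages of length $O(M^{1/2})$. By Stirling's formula, each preimage has probability $\gtrsim M^{-D/2}$. Given the cell counts, $T$ is a sum of independent centered sample totals. It converges to $\mathcal N(0,4)$ uniformly over these counts (Hájek, 1960). This proves (22).

Put $S^\circ=8M^{-1/2}I$ and $\varrho=8(m/M)^{1/2}$. For fixed $M$ and $\delta\to0$, the Mahalanobis distance is
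$$
\frac{M-1}{4M}\{|S^\circ|^2+2\delta TS_1^\circ+O(\delta^2)\}.
$$
Let $\mathcal D'\subset\mathcal D''$ be the acceptance events for the thresholds
$$
a'=\frac{M-1}{4M}(\varrho^2+2\delta\varrho),\qquad a''=\frac{M-1}{4M}(\varrho^2+\delta^{1/2}).
$$
For small $\delta$, both contain $\{|I|^2<m\}$ and exclude $\{|I|^2>m\}$. On $\{|I|^2=m\}$, the event $\mathcal D''$ always occurs. The event $\mathcal D'$ occurs there if $|T|\le1/2$, and fails if $TS_1^\circ\ge2\varrho$.

By symmetry, at least a fraction $1/(2K)$ of the vectors $l$ with $|l|^2=m$ have $l_1\ge(m/K)^{1/2}$. Hence (22) gives $\operatorname{pr}(\mathcal D''\setminus\mathcal D')\gtrsim\mathsf r_K(m)M^{-K/2}$. Theorem 1(i) gives $\operatorname{pr}(\mathcal D'')\lesssim(m/M)^{K/2}$.

Let $\varphi$ be the indicator of $[-1/2,1/2]$, or a fixed nonzero nonnegative function as in Theorem 1(ii) supported there. Then $E\{\varphi(T);\mathcal D'\}=E\{\varphi(T);\mathcal D''\}$, and $E\{\varphi(T)\mid\mathcal D'\}\gtrsim1$ by Theorem 1. Therefore
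$$
E\{\varphi(T)\mid\mathcal D'\}-E\{\varphi(T)\mid\mathcal D''\}=E\{\varphi(T)\mid\mathcal D'\}\frac{\operatorname{pr}(\mathcal D''\setminus\mathcal D')}{\operatorname{pr}(\mathcal D'')}\gtrsim m^{-K/2}\mathsf r_K(m).
$$
Here $F_1=0$, and the difference between the values of $\int\varphi\,dF_0$ at $a'$ and $a''$ tends to zero with $\delta$. For small enough $\delta$, the error is thus at least $c\,m^{-K/2}\mathsf r_K(m)$ at one of the two thresholds.

It remains to find a single threshold that works for both the smooth function and the indicator. Use $a_j=(M-1)(\varrho^2+2\cdot4^jK^{j/2}\delta\varrho)/(4M)$ for $j=0,1,2$, in place of $a'$ and $a''$. The proof of (22) applies with $T$ in any interval of length $\gtrsim1$ inside a fixed bounded set. It therefore shows that, for each $l$ on the sphere with $l_1\ge(m/K)^{1/2}$, the event
$$
\{I=l,\ \ 2\cdot4^jK^{j/2}\le TS_1^\circ/\varrho\le3\cdot4^jK^{j/2}\}
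$$
has probability $\gtrsim M^{-K/2}$. For $j=0,1$, this event is accepted at $a_{j+1}$ and rejected at $a_j$. The preceding comparison thus applies to every pair of the three thresholds. For each of the two test functions, at most one threshold has error below $c\,m^{-K/2}\mathsf r_K(m)$. Some threshold therefore gives the lower bound for both. The bound for the indicator implies those for Corollary 1 and Theorem 1(iv). ∎

### A.8. Proof of Theorem 3

The interacted regression is equivalent to separate regressions in the two arms. Let $\bar P_z$ and $\bar b_z$ be the means of $P_i$ and $b_i(z)$ in arm $z$, and put $d_z=\bar P_z^{-1}\bar b_z$. The population intercept is $\bar Y(z)$, because the covariates are centered. Hence $\hat\tau^{\rm adj}-\tau$ is the first coordinate of $d_1-d_0$, and
$$
M\hat V=\sum_{z=0,1}\frac1{e_zM_z}\sum_{i:Z_i=z}\big[\bar P_z^{-1}\{b_i(z)-P_id_z\}\big]_1^2,
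$$
where $[\cdot]_1$ denotes the first coordinate.

Enlarge $u_i$ to include the centered entries of $P_i$, $b_i(0)$ and $b_i(1)$, and their centered pairwise products. For the individual-level regression these include $\tilde\omega_i-1$. Condition 3 keeps the fourth moments bounded.

The formulas above give $T^{\rm adj}=M^{1/2}\Phi(M^{-1/2}U)$, where $\Phi$ has uniformly bounded derivatives up to order three on a fixed neighborhood of zero. The population normal equations give $\sum_ib_i(z)=0$, so $\Phi(0)=0$. The matrix $M^{-1}\sum_iP_i$ has first row $(1,0,\ldots,0)$. Thus $M\hat V$ equals $V_0$ at $U=0$, and the linear term of $T^{\rm adj}$ is $L$. Taylor's formula gives (1) for $T^{\rm adj}$, with $Q$ as in Proposition 1. The first assertion now follows from Corollary 1 in the general setting of Section A.1.

By convexity, $(e_0x+e_1x')^2/(e_1e_0)\le x^2/e_1+x'^2/e_0$, with equality when $x=x'$. Hence $\operatorname{var}(G_L)\le M/(M-1)$. Conditioning a centered normal vector on a centered ellipsoid cannot decrease the probability of a symmetric interval for $G_L$ (Lu et al., 2023, Proposition 2(ii)). Therefore
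$$
F_0(t)-F_0(-t)\ge\operatorname{pr}(|G_L|\le t).
$$
At the $1-\varsigma/2$ quantile of the standard normal law, the right side is at least $1-\varsigma-O(1/M)$. In the last case of the theorem, $G_L$ is independent of $G_S$ and has variance $M/(M-1)$, so both sides equal $1-\varsigma+O(1/M)$. Since $1/M\lesssim\Delta$, the proof is complete. ∎
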